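\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}

\title{Which Costs Make Weak AI Safety Regulation Backfire?\\ A Characterization Beyond Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety standard aimed at the firm that adapts a general-purpose AI model can make the final product less safe. Laufer, Kleinberg and Heidari proved this for quadratic costs and linear revenue, and asked what happens with convex costs and concave revenue. We answer this question in their two-player game with fixed revenue shares, assuming concave nondecreasing revenue, superlinear costs, and a strictly convex cost for the downstream specialist. First, suppose the attributes are performance and safety, and the specialist's cost is submodular. Then an interval of weak standards backfires whenever the upstream generalist makes a costly safety investment without regulation. This holds for every such revenue function and needs no differentiability. Second, for smooth games with interior equilibria, positive marginal costs and any number of attributes, we determine exactly which specialist costs guarantee backfiring. With two attributes the condition is submodularity wherever marginal costs are positive. Every other smooth cost admits a game in which weak regulation changes nothing. Third, mutually beneficial regulation is less robust than backfiring. It exists under linear revenue and a marginal condition on costs, but there are games with separable quadratic costs and Cobb--Douglas revenue in which no pair of safety standards benefits both firms.
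\end{abstract}

\section{Introduction}

An AI product is often built in two stages. A generalist trains a base model, and a domain specialist adapts it and sells it. A regulator who cares about the safety of the product may find it natural to place a modest requirement on the specialist, set at a level that the market already meets. When can such a requirement do harm?

Laufer, Kleinberg and Heidari \cite{LKH} showed that it can. Once the specialist is obliged to reach a safety floor, the generalist can cut her own safety work and leave the specialist to make up the difference. The product then sits exactly on the floor, below its unregulated level. Their theorem covers two attributes, quadratic costs and linear revenue, with both firms investing in both attributes. A regulator will rarely know that a market has this form. The authors ask whether the effect extends to convex costs and concave revenue under suitable marginal conditions. They also ask about the shape of the backfiring region and the size of the effect.

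\textbf{Modeling regulation without functional forms.} We keep their game. A generalist $G$ invests in performance $\alpha$ and safety $\beta$, a specialist $D$ invests further, and the two split the revenue in fixed proportions. The regulator sets safety floors $\theta_G$ and $\theta_D$. We assume that revenue is concave and nondecreasing, that costs grow faster than linearly, and that $D$'s cost is strictly convex. The cost of $G$ need not be convex.

\textbf{First insight: If the specialist's two tasks do not interfere, backfiring occurs for every concave revenue.} Suppose that safety work never raises $D$'s marginal cost of performance, and that $G$ makes a costly safety investment without regulation. Then all floors slightly below the unregulated safety level backfire (Theorem~\ref{thm:main}). The functions may have kinks, $G$ may invest nothing in performance, and $D$ may invest nothing at all. The loss can be large: even among quadratic games, a floor can divide safety by an arbitrarily large factor (Section~\ref{sec:large}).

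\textbf{Second insight: The specialist's cost determines whether backfiring is guaranteed.} Now take smooth games with any number of attributes, an interior equilibrium and positive marginal costs. Let $e$ be the safety direction, $H$ the Hessian of $D$'s cost, and $p$ the gradient of $G$'s cost, both at the unregulated equilibrium. Backfiring occurs if
\[
e^TH^{-1}p>0 .
\]
The revenue function does not appear in this test. When the test fails, there is a game with the same marginal data in which weak regulation has no effect (Theorem~\ref{thm:test}). From this we obtain a necessary and sufficient condition for a specialist cost to produce backfiring in all such games (Theorem~\ref{thm:char}). For a quadratic cost in two attributes, the condition is that the cross term is at most zero. Thus the weakly interfering costs allowed in \cite{LKH} cease to guarantee backfiring once revenue may be nonlinear.

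\textbf{Third insight: Mutual benefit does not extend as far.} It is also shown in \cite{LKH} that floors on both firms can raise both utilities. For linear revenue, we extend this to smooth convex costs satisfying a marginal condition at an interior equilibrium. For concave revenue it can fail, even with separable quadratic costs (Theorem~\ref{thm:mutual}).

\section{Related work}

\textbf{The backfiring theorem.} The closest work is \cite{LKH}, which builds on the fine-tuning games of \cite{FT}. We take from it the model, the notions of backfiring and mutualism, and the reduction of backfiring to one profitable deviation by the generalist (Lemma~\ref{lem:gain}). Its first version also treats a one-attribute quadratic game and remarks that power costs should behave similarly. The two-attribute backfiring theorem of \cite{LKH} is a special case of Corollary~\ref{cor:families}.

\textbf{Other models of AI supply chains.} Tsoy \cite{Tsoy} studies competing downstream firms, linear data costs, and fees negotiated after the provider invests. In that model a downstream floor below the market level leaves investment unchanged. Our results show that quadratic costs are not needed for backfiring when revenue shares are fixed in advance. Qiu et al.\ \cite{Qiu} study openness requirements, and Qian et al.\ \cite{Qian} study competition policy and compute subsidies.

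\textbf{Economic theory.} The idea that a slack floor can matter because it changes the follower's response to a leader's deviation appears in Konrad's analysis of minimum taxes \cite{Konrad}. Varian \cite{Varian} studies free-riding by the first contributor to a public good. The proof of Theorem~\ref{thm:main} uses the monotone comparison method of Topkis \cite{Topkis}. Cost interactions between tasks are central to Holmstr\"om and Milgrom \cite{HM}. Our condition for linear revenue says that safety is a normal input, as opposed to an inferior one in the sense of Bear \cite{Bear}.

\section{A Model with General Costs and Revenue}

\textbf{Technology.} A technology is a vector $\gamma=(\alpha,\beta)\in\R_+^d$, where $d\ge2$. The scalar $\beta$ is safety, and $\alpha$ collects the other attributes. We write $e$ for the unit vector in the safety direction, $\one$ for the all-ones vector, and $v\gg0$ when every entry of $v$ is positive.

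\textbf{Economic interests.} $G$ builds $\gamma_0=(\alpha_0,\beta_0)$. Then $D$ adds $y\ge0$, producing $\gamma_1=\gamma_0+y=(\alpha_1,\beta_1)$. For a fixed share $\delta\in(0,1)$,
\[
U_G=\delta\, r(\gamma_1)-\phi_0(\gamma_0),\qquad U_D=(1-\delta)\,r(\gamma_1)-\phi_1(y).
\]
Throughout, the functions $r,\phi_0,\phi_1:\R_+^d\to\R_+$ are continuous, $r$ is concave and nondecreasing, and $\phi_1$ is strictly convex. Both costs vanish at $0$ and satisfy $\phi_i(y)/|y|\to\infty$ as $|y|\to\infty$.

\textbf{Regulation and gameplay.} A \emph{regime} $(\theta_G,\theta_D)\in\R_+^2$ requires $\beta_0\ge\theta_G$ and $\beta_1\ge\theta_D$. The regime is announced, $G$ moves, and then $D$ moves. Either player may abstain, which gives both utility $0$. The specialist participates when indifferent. Equilibrium means subgame perfect equilibrium.

\textbf{Backfiring.} Fix an unregulated equilibrium in which both players participate, and mark its quantities with a superscript $A$. If there are several, our results apply to each one that meets their hypotheses. A regime is \emph{weak} if $\theta_G\le\beta_0^A$ and $\theta_D\le\beta_1^A$. It \emph{backfires} if, in each of its equilibria, both players participate and $\beta_1<\beta_1^A$. We distinguish two opposite properties of a game.
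\begin{itemize}
\item It has a \emph{backfiring band} if $\beta_0^A>0$ and, for each $\theta_G\in[0,\beta_0^A)$, there is $\epsilon_0>0$ such that $(\theta_G,\theta_D)$ backfires for all $\theta_D\in(\beta_1^A-\epsilon_0,\beta_1^A)$.
\item It is \emph{immune} if the unregulated outcome is the unique equilibrium outcome of every weak regime.
\end{itemize}

\textbf{Regular games.} Some results use derivatives. A revenue function is \emph{smooth} if it is $C^3$ on the open orthant. A cost is \emph{smooth} if it is $C^3$ there with positive definite Hessian. A game is \emph{regular} if $r$ and $\phi_1$ are smooth, $\phi_0$ is differentiable at $\gamma_0^A$, and
\[
\gamma_0^A\gg0,\qquad y^A\gg0,\qquad \nabla\phi_0(\gamma_0^A)\gg0,\qquad \nabla\phi_1(y^A)\gg0 .
\]

\section{Best Responses and Closed-Form Solutions}

We first record the facts about equilibrium play that hold in every game, and then solve for the backfiring region in a class of quadratic games. The proofs are in Appendix~\ref{app:solve}.

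\subsection{Equilibrium strategies with general costs}

\begin{proposition}\label{prop:br}
For each base model $x\ge0$ and floor $\theta\ge0$, the specialist has a unique best compliant product $z(x,\theta)$, and it is continuous in $(x,\theta)$. If the free response $z(x,0)$ meets the floor, then $z(x,\theta)=z(x,0)$. Otherwise $z(x,\theta)$ has safety exactly $\theta$. There is a constant $K_0$ such that $r(z(x,\theta))\le K_0(1+|x|)$ whenever $D$ participates. Every regime has an equilibrium.
\end{proposition}

\begin{lemma}\label{lem:gain}
Suppose that under $(\theta_G,\theta_D)$ some compliant choice gives $G$ more than $U_G^A$. Then in every equilibrium both players participate, the free response to $\gamma_0$ violates the floor, and $\beta_1=\theta_D$. In particular, the regime backfires if $\theta_D<\beta_1^A$.
\end{lemma}

\subsection{The backfiring region with quadratic costs}

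A \emph{baseline game} has $d=2$, revenue $r(\gamma)=\rr^T\gamma$ with $\rr=(r_\alpha,r_\beta)\gg0$, and costs $\phi_i(y)=y^TC_iy$. Each $C_i$ is symmetric with positive diagonal and satisfies
\begin{equation}\label{eq:base}
-\sqrt{c_{i,\alpha\alpha}c_{i,\beta\beta}}<c_{i,\alpha\beta}<\min\Big(\sqrt{c_{i,\alpha\alpha}c_{i,\beta\beta}},\ \frac{c_{i,\alpha\alpha}r_\beta}{r_\alpha},\ \frac{c_{i,\beta\beta}r_\alpha}{r_\beta}\Big).
\end{equation}
Equivalently, $C_i$ is positive definite and $C_i^{-1}\rr\gg0$. These games are regular, with $\gamma_0^A=\frac\delta2C_0^{-1}\rr$ and $y^A=\frac{1-\delta}2C_1^{-1}\rr$. The backfiring theorem of \cite{LKH} says that in each baseline game some regime $(0,\beta_1^A-\epsilon)$ backfires.\footnote{Our comparisons refer to the arXiv text. Its statement prints $\beta_0^A-\epsilon$, but its proof calls for a floor near $\beta_1^A$, and we use that reading.} Define
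\[
a=\beta_0^A,\qquad b=\beta_1^A-\beta_0^A,\qquad \kappa_i=r_\beta-\frac{c_{i,\alpha\beta}}{c_{i,\alpha\alpha}}r_\alpha>0,\qquad k=\frac{\kappa_1}{\kappa_0}.
\]

\begin{proposition}\label{prop:region}
Consider a baseline game with $c_{1,\alpha\beta}\le0$. No regime with $\theta_G\ge a$ backfires. For $\theta_G<a$, put $\bar h=\min(a-\theta_G,ka)$ and $\bar s=\bar h^2/(2ka)$. If $\bar s\le b$, then $(\theta_G,\theta_D)$ backfires if and only if
\[
\beta_1^A-(\bar h-\bar s)<\theta_D<\beta_1^A .
\]
\end{proposition}

The condition $\bar s\le b$ keeps the specialist from abstaining. Since $\bar s\le\bar h/2\le a/2$, it holds whenever $a\le2b$.

\section{Worked instances}

Two instances illustrate the shape and size of the effect. In both, $\rr=(1,1)$ and $\delta=1/2$.

\subsection{The backfiring region can be computed exactly.}\label{sec:sym}

Take $C_0=C_1=I$, the game simulated in \cite{LKH}. Here $a=b=1/4$ and $k=1$. By Proposition~\ref{prop:region}, the backfiring regimes are exactly those with
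\[
\tfrac38+2\theta_G^2<\theta_D<\tfrac12 .
\]

\subsection{Regulation can remove nearly all safety.}\label{sec:large}

For $N\ge2$, take $C_1=NI$, and let $C_0$ have diagonal entries $1$ and off-diagonal entries $1-1/N$. Then $a=N/(8N-4)\in(1/8,1/6]$, $b=1/(4N)$ and $k=N$. With $\theta_G=0$ we have $\bar h=a$ and $\bar s=a/(2N)\le b$. The backfiring interval is therefore $(b+\bar s,\,b+a)$, which contains $1/(2N)$. This floor lowers safety from more than $1/8$ to $1/(2N)$. Hence no fixed fraction of unregulated safety is guaranteed to survive weak regulation.

\section{A Characterization Beyond Quadratic Costs}

We now turn to general functional forms. The backfiring results are proved in Appendix~\ref{app:back} and the mutualism results in Appendix~\ref{app:mutual}.

\subsection{Non-interfering costs yield backfiring for every concave revenue.}

For $d=2$, a function $f$ is \emph{submodular} if $f(\alpha,\beta')-f(\alpha,\beta)$ is nonincreasing in $\alpha$ whenever $\beta'>\beta$. For costs, this covers the separable and complementary scenarios of \cite{LKH}. We say that $G$ \emph{pays for safety} if $\beta_0^A>0$ and $\phi_0(\gamma_0^A-he)<\phi_0(\gamma_0^A)$ for all small $h>0$. When $\phi_0$ is strictly increasing in safety, this just means $\beta_0^A>0$.

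\begin{theorem}\label{thm:main}
Let $d=2$ and let $\phi_1$ be submodular.
\begin{enumerate}
\item[(a)] If $G$ pays for safety, the game has a backfiring band.
\item[(b)] Suppose $r$ is also submodular. Let $0<h\le\beta_0^A-\theta_G$ satisfy $\phi_1(y^A+he)\le(1-\delta)r(\gamma_1^A)$. Then $(\theta_G,\theta_D)$ backfires for every $\theta_D\in[\beta_1^A-h,\beta_1^A)$ such that
\[
\delta\big[r(\gamma_1^A)-r(\alpha_1^A,\theta_D)\big]<\phi_0(\gamma_0^A)-\phi_0(\gamma_0^A-he).
\]
\end{enumerate}
\end{theorem}

To see the idea, put the floor exactly at $\beta_1^A$ and let $G$ cut her safety slightly. The specialist must restore it. Because the two tasks do not interfere, he does not reduce performance in doing so. Revenue does not fall, and $G$ keeps her savings. Her strict gain persists when the floor is lowered a little. Part (b) makes the band explicit. In the game of Section~\ref{sec:sym}, taking $h=1/4-\theta_G$ recovers the whole backfiring region.

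\subsection{One marginal test applies to all regular games.}

In a regular game with any number of attributes, define
\[
\nu=e^T\big[\nabla^2\phi_1(y^A)\big]^{-1}\nabla\phi_0(\gamma_0^A).
\]

\begin{theorem}\label{thm:test}
Consider a regular game.
\begin{enumerate}
\item[(a)] If $\nu>0$, the game has a backfiring band. If, in addition, the safety of $D$'s free response has a nonzero derivative with respect to $\alpha_0$ at $\gamma_0^A$, then some regime with $\theta_G>\beta_0^A$ also backfires.
\item[(b)] If $\nu\le0$, there is a regular immune game with the same $\delta$, $\phi_1$, $y^A$ and $\nabla\phi_0(\gamma_0^A)$, and the same derivatives of revenue at the unregulated product. Its generalist cost is separable and quadratic.
\end{enumerate}
\end{theorem}

The number $\nu$ is the rate at which $G$ gains from a small extra reward to $D$ for safety. A binding floor supplies such a reward through its Lagrange multiplier. The generalist can make the floor bind by moving away from her unregulated optimum, which costs her nothing to first order. Her first-order condition also removes the revenue function from the formula.

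Part (b) shows that $\nu>0$ is the weakest sufficient condition that can be stated in terms of the listed data. It does not say that the original game is immune, since a distant deviation might still pay there. The second claim in (a) describes an effect that linear revenue rules out: $G$ can be required to \emph{raise} her safety and still trigger backfiring by changing her performance.

\subsection{The costs that guarantee backfiring have an exact description.}

For a smooth cost $\phi_1$, let $Y=\{y\gg0:\nabla\phi_1(y)\gg0\}$. In a regular game, $y^A\in Y$.

\begin{theorem}\label{thm:char}
Fix $d\ge2$, $\delta\in(0,1)$ and a smooth specialist cost $\phi_1$.
\begin{enumerate}
\item[(a)] All regular games with this $\delta$ and $\phi_1$ have a backfiring band if and only if, for every $y\in Y$,
\begin{equation}\label{eq:cone}
e=\nabla^2\phi_1(y)\,\mu+\tau\,\nabla\phi_1(y)\qquad\text{for some }\mu\in\R_+^d,\ \tau\ge0 .
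\end{equation}
For $d=2$, condition \eqref{eq:cone} is equivalent to $\partial_\alpha\partial_\beta\phi_1(y)\le0$.
\item[(b)] All such games with linear revenue have a backfiring band if and only if, for every $y\in Y$,
\[
e^T[\nabla^2\phi_1(y)]^{-1}\nabla\phi_1(y)>0 .
\]
\end{enumerate}
In either part, if the condition fails, then the class contains an immune game with a separable quadratic generalist cost.
\end{theorem}

For necessity in (a), we separate $e$ from the cone in \eqref{eq:cone} and use the separating vector to build a concave revenue function for which $\nu<0$. Part (b) shows that convexity alone is insufficient even with linear revenue. For example, $\phi_1(y)=y_\alpha^2+y_\alpha y_\beta+y_\beta^2+y_\alpha$ violates its condition whenever $y_\beta\le1/3$. On the other hand, several standard families always pass the test.

\begin{corollary}\label{cor:families}
A regular game has a backfiring band in each of the following cases:
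\begin{enumerate}
\item[(i)] all off-diagonal entries of $\nabla^2\phi_1(y^A)$ are nonpositive;
\item[(ii)] $\phi_1$ is homogeneous and $r$ is linear;
\item[(iii)] $d=2$, and $\phi_1$ and $r$ are both homogeneous.
\end{enumerate}
\end{corollary}

Case (ii) contains all baseline games. Case (iii) includes interfering quadratic costs combined with concave Cobb--Douglas or CES revenue.

\subsection{Mutualism extends under linear revenue but can fail under concave revenue.}

\begin{theorem}\label{thm:mutual}
\leavevmode
\begin{enumerate}
\item[(a)] Consider a regular game with $r(\gamma)=\rr^T\gamma$ in which $\phi_0$ is also smooth and strictly convex. Suppose $e^T[\nabla^2\phi_i]^{-1}\rr>0$ at each player's unregulated investment. Then for all small $\epsilon>0$, every equilibrium of the regime $(\beta_0^A+\epsilon,\beta_1^A+2\epsilon)$ strictly raises both utilities and safety.
\item[(b)] Let $d=2$, $\delta=1/2$ and
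\[
r=4\sqrt{\alpha\beta},\qquad \phi_0=\tfrac12\big(\alpha_0^2+\beta_0^2/\eta^2\big),\qquad \phi_1=\tfrac12\big(y_\alpha^2/\eta^2+y_\beta^2\big).
\]
For all small $\eta>0$, this game is regular and has a backfiring band. Yet under every regime, any equilibrium with $U_G>U_G^A$ has $U_D<U_D^A$.
\end{enumerate}
\end{theorem}

Part (a) applies to every baseline game. The mutualism theorem of \cite{LKH} uses the same regime but imposes the upper bound in \eqref{eq:base} on $|c_{i,\alpha\beta}|$, so part (a) removes its restriction on strong complementarity. In part (b), the unregulated generalist supplies extra performance to encourage the specialist's safety work. A binding floor removes this motive, and the resulting loss to $D$ exceeds anything a safety floor on $G$ can return to him.

\section{Conclusion}

With two attributes and a non-interfering specialist, backfiring occurs in this model whenever the generalist pays for safety. For smooth costs and regular games, condition \eqref{eq:cone} marks the exact limit of such a guarantee. Whether safety floors can benefit both firms depends more delicately on the revenue function.

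Our results concern one specialist and a fixed revenue share. With several specialists, the generalist's first-order condition mixes the effects of all domains, and it is open what replaces \eqref{eq:cone} for a common floor. It would also be useful to know whether adding a performance floor restores mutualism under concave revenue.

\appendix

\section{Solving the Game}\label{app:solve}

In the proofs we write $x=\gamma_0$ and $z=\gamma_1$, so that $U_D(x,z)=(1-\delta)r(z)-\phi_1(z-x)$. We also write $t_+=\max(t,0)$.

\begin{proof}[Proof of Proposition~\ref{prop:br}]
A supergradient at an interior point shows that $r(z)\le K(1+|z|)$ for some $K>0$. The compliant increments are $y=(\theta-x_\beta)_+e+y'$ with $y'\ge0$. The utility of $D$ is continuous in $(x,\theta,y')$ and strictly concave in $y'$. It tends to $-\infty$ as $|y'|\to\infty$, locally uniformly in $(x,\theta)$. So the maximizer exists, is unique and is locally bounded. Limits of maximizers are maximizers, so it is continuous.

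If the free response complies, it remains optimal. Suppose it does not, and that $z(x,\theta)$ has safety above $\theta$. A small step toward the free response then remains compliant and strictly raises $U_D$, a contradiction.

By superlinearity, $\phi_1(y)\ge2K|y|-K'$ for some $K'$. Participation gives $\phi_1(y)\le K(1+|x|+|y|)$. Hence $|y|\le1+|x|+K'/K$, which proves the revenue bound.

The compliant $x$ at which $D$ participates form a closed set. On it, $G$'s utility is continuous and tends to $-\infty$ as $|x|\to\infty$. Her other options give $0$. So she has an optimal choice.
\end{proof}

Without regulation $D$ always participates, because $y=0$ is free. Also $U_G^A\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
In equilibrium $U_G>U_G^A\ge0$, so nobody abstains. If the free response to $\gamma_0$ complied, then $G$ could obtain the same utility without regulation, contradicting the optimality of $\gamma_0^A$. Proposition~\ref{prop:br} now gives $\beta_1=\theta_D$.
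\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:region}]
Put $g_0(x)=\delta\rr^Tx-x^TC_0x$ and $g_1(y)=(1-\delta)\rr^Ty-y^TC_1y$. Then $U_G=g_0(x)+\delta\rr^Ty$ and $U_D=g_1(y)+(1-\delta)\rr^Tx$. Completing squares,
\[
g_0(x)=g_0(x^A)-(x-x^A)^TC_0(x-x^A),\qquad g_1(y)=(y^A)^TC_1y^A-(y-y^A)^TC_1(y-y^A).
\]
For fixed $u_\beta$, the form $u^TC_iu$ is minimized at $u_\alpha=-u_\beta c_{i,\alpha\beta}/c_{i,\alpha\alpha}$. There it equals $L_iu_\beta^2$, where $L_i=\det C_i/c_{i,\alpha\alpha}$, and $\rr^Tu=\kappa_iu_\beta$. The formula for $x^A$ gives $L_0=\delta\kappa_0/(2a)$.

A participating specialist adds safety at least $b$. So backfiring requires $\theta_G<a$, and it requires $\theta_D=\beta_1^A-\epsilon$ with $\epsilon>0$. Suppose $G$ chooses safety $a-h$, where $h\le a-\theta_G$. Then $D$ adds safety $b+s$ with $s=(h-\epsilon)_+$. His optimal performance adjustment is nonnegative, and hence feasible, because $c_{1,\alpha\beta}\le0$. If he participates,
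\begin{equation}\label{eq:quadgain}
U_G-U_G^A\le\delta\kappa_1\Big[(h-\epsilon)_+-\frac{h^2}{2ka}\Big].
\end{equation}
Equality holds for $\alpha_0=\alpha_0^A+hc_{0,\alpha\beta}/c_{0,\alpha\alpha}$. This choice is feasible for $h\in[0,a]$, since it is affine in $h$, positive at $h=0$, and equal to $\delta r_\alpha/(2c_{0,\alpha\alpha})$ at $h=a$.

The maximum of $h-h^2/(2ka)$ over $h\le a-\theta_G$ is $\bar h-\bar s$. If $\epsilon\ge\bar h-\bar s$, the right side of \eqref{eq:quadgain} is never positive, so the unregulated outcome remains an equilibrium outcome.

Otherwise, let $\lambda=\epsilon/(\bar h-\bar s)\in(0,1)$ and take $h=\lambda\bar h$. Then $s=\lambda\bar s\le b$, so $U_D\ge g_1(y)\ge L_1(b^2-s^2)\ge0$ and $D$ participates. The gain of $G$ is $\delta\kappa_1\bar s(\lambda-\lambda^2)>0$, and Lemma~\ref{lem:gain} applies.
\end{proof}

\section{Helper Lemmas}\label{app:helper}

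This appendix does not involve a given generalist cost. Fix $\delta$, smooth $r$ and $\phi_1$, and a base model $x^\circ\ge0$. Suppose its free response $z^\circ=z(x^\circ,0)$ has increment $y^\circ=z^\circ-x^\circ\in Y$. Define
\begin{gather*}
\beta^\circ=e^Tz^\circ,\qquad w=\nabla\phi_1(y^\circ)=(1-\delta)\nabla r(z^\circ),\qquad H=\nabla^2\phi_1(y^\circ),\\
M=H-(1-\delta)\nabla^2r(z^\circ),\qquad v=M^{-1}w,\qquad j=HM^{-1}e,\qquad m=e^TM^{-1}e,\\
p^\circ=\frac{\delta}{1-\delta}Hv,\qquad \nu^\circ=\frac{\delta}{1-\delta}e^Tv=e^TH^{-1}p^\circ .
\end{gather*}
The matrices $H$ and $M$ are symmetric and positive definite. Hence $j\ne0$, $m>0$ and $w^Tv>0$.

\begin{lemma}\label{lem:local}
Let $x=x^\circ+u\ge0$ with $|u|$ small.
\begin{enumerate}
\item[(a)] The free response has safety $\beta^\circ+j^Tu+O(|u|^2)$, and
\[
\delta r(z(x,0))=\delta r(z^\circ)+(p^\circ)^Tu+O(|u|^2).
\]
\item[(b)] If $u=t\hat u$ for a fixed $\hat u$ with $j^T\hat u<0$, then as $t\downarrow0$,
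\[
\delta r(z(x,\beta^\circ))=\delta r(z^\circ)+(p^\circ)^Tu+\nu^\circ|j^Tu|/m+O(t^2).
\]
\item[(c)] If $\nu^\circ\le0$, then $\delta r(z(x,\theta))\le\delta r(z^\circ)+(p^\circ)^Tu+O(|u|^2)$, uniformly over $\theta\le\beta^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the implicit function theorem, the equation
\[
(1-\delta)\nabla r(z)-\nabla\phi_1(z-x)+\lambda e=0
\]
has a $C^2$ solution $Z(x,\lambda)\gg x$ near $(x^\circ,0)$ with $Z(x^\circ,0)=z^\circ$. At that point $\partial_xZ=M^{-1}H$ and $\partial_\lambda Z=M^{-1}e$. Therefore
\begin{equation}\label{eq:taylor}
\delta r(Z(x,\lambda))=\delta r(z^\circ)+(p^\circ)^Tu+\nu^\circ\lambda+O(|u|^2+\lambda^2).
\end{equation}
Let $B(x,\lambda)=e^TZ(x,\lambda)$. By concavity, $Z(x,\lambda)$ maximizes $U_D(x,z)+\lambda e^Tz$ over $z\ge x$. So $Z(x,0)$ is the free response, and for $\lambda\ge0$ the point $Z(x,\lambda)$ is the response to the floor $B(x,\lambda)$. At $(x^\circ,0)$ we have $\nabla_xB=j$ and $\partial_\lambda B=m$. This proves (a).

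Since $m>0$, the function $B$ is locally strictly increasing in $\lambda$. The equation $B(x,\lambda)=\beta^\circ$ has a local solution $\Lambda(x)=-j^Tu/m+O(|u|^2)$. In (b) we have $\Lambda(x)>0$ for small $t$, so $z(x,\beta^\circ)=Z(x,\Lambda(x))$ and \eqref{eq:taylor} applies.

For (c), if $B(x,0)\ge\theta$, then $z(x,\theta)=Z(x,0)$. Otherwise $B(x,0)<\theta\le B(x,\Lambda(x))$, and the intermediate value theorem gives $z(x,\theta)=Z(x,\lambda)$ for some $\lambda\in(0,\Lambda(x)]$. In both cases $0\le\lambda\le|\Lambda(x)|=O(|u|)$, and \eqref{eq:taylor} gives the bound.
\end{proof}

The next lemma turns this local bound into a game in which no deviation of any size is profitable.

\begin{lemma}\label{lem:immune}
Suppose $x^\circ\gg0$, $p^\circ\gg0$ and $\nu^\circ\le0$. For $\eta>0$ put $c=x^\circ-\eta\one$ and
\[
\tilde r(z)=r(z+c)-r(c),\qquad \tilde\phi_0(x)=\frac1{2\eta}\sum_{\ell=1}^dp^\circ_\ell x_\ell^2 .
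\]
For small $\eta$, the game $(\delta,\tilde r,\tilde\phi_0,\phi_1)$ is regular and immune. Its unregulated investments are $\eta\one$ and $y^\circ$, and $\nabla\tilde\phi_0(\eta\one)=p^\circ$.
\end{lemma}

\begin{proof}
There is a constant $K$ such that
\begin{equation}\label{eq:global}
\delta r(z(x^\circ+u,\theta))\le\delta r(z^\circ)+(p^\circ)^Tu+K|u|^2
\end{equation}
for all $u\ge-x^\circ$ and $\theta\le\beta^\circ$ at which $D$ participates. For $u$ in a fixed small ball, this is Lemma~\ref{lem:local}(c). Outside that ball it follows from the linear revenue bound in Proposition~\ref{prop:br}. The constant $K$ does not depend on $\eta$.

Take $\eta$ small enough that $c\ge0$. The new game then satisfies the standing assumptions. In it, $D$'s problem at base $\eta\one+u$ and floor $\theta_D$ is the original problem at base $x^\circ+u$ and floor $\theta_D+c_\beta$, with utility reduced by the constant $(1-\delta)r(c)\ge0$. So he chooses the same increment, and participation in the new game implies participation in the original one.

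Consider any regime with $\theta_G\le\eta$ and $\theta_D\le\eta+y^\circ_\beta$, so that $\theta_D+c_\beta\le\beta^\circ$. The choice $u=0$ is compliant, and $D$ answers it with his free increment $y^\circ$. It gives $G$ the utility
\[
U^*=\delta\big[r(z^\circ)-r(c)\big]-\frac\eta2\sum_\ell p_\ell^\circ .
\]
Since $D$ strictly prefers $y^\circ$ to $0$, we have $r(z^\circ)>r(x^\circ)\ge r(c)$. So $U^*>0$ for small $\eta$. By \eqref{eq:global}, any $u$ at which $D$ participates gives $G$ at most
\[
U^*-\Big(\frac{\min_\ell p_\ell^\circ}{2\eta}-K\Big)|u|^2 ,
\]
and abstention gives her $0$. For small $\eta$, therefore, $u=0$ is her unique optimum in all these regimes at once. Taking the regime $(0,0)$ identifies the unregulated outcome and shows that the regimes considered are exactly the weak ones. Regularity follows from $y^\circ\in Y$ and $p^\circ\gg0$.
\end{proof}

\section{Proving the Backfiring Results}\label{app:back}

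\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<h\le\beta_0^A-\theta_G$ satisfy
\begin{equation}\label{eq:afford}
\phi_1(y^A+he)\le(1-\delta)r(z^A),
\end{equation}
and put $x'=x^A-he$. This choice complies with $\theta_G$. At $x'$ the specialist participates under every floor $\theta\le\beta_1^A$, because producing $z^A$ gives him nonnegative utility.

\emph{Claim: $z(x',\beta_1^A)\ge z^A$ in both coordinates.} Write $z'=(\alpha',\beta')=z(x',\beta_1^A)$. We have $\beta'\ge\beta_1^A\ge\beta_0^A$ and $\alpha'\ge\alpha_0^A$, so $z'\ge x^A$. For all $z\ge x^A$,
\[
U_D(x',z)=U_D(x^A,z)-\Delta(z),\qquad \Delta(z)=\phi_1(z-x^A+he)-\phi_1(z-x^A).
\]
The function $\Delta$ is nondecreasing in $\beta$ by convexity, and nonincreasing in $\alpha$ by submodularity. Suppose $\alpha'<\alpha_1^A$. Then $\Delta(z')\ge\Delta(z^A)$. Also $U_D(x^A,z')<U_D(x^A,z^A)$, because the free response is unique. Hence $U_D(x',z')<U_D(x',z^A)$. This contradicts the optimality of $z'$ and proves the claim.

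\emph{Part (a).} We first check that $U_D^A>0$. If $y^A\ne0$, uniqueness gives $U_D^A>(1-\delta)r(x^A)\ge0$. If $y^A=0$, then $U_D^A=(1-\delta)r(z^A)$. This is positive because $\delta r(z^A)\ge\phi_0(x^A)>0$ when $G$ pays for safety.

Fix $\theta_G<\beta_0^A$. Since $U_D^A>0$, we can choose $h\le\beta_0^A-\theta_G$ so small that \eqref{eq:afford} holds and $\phi_0(x')<\phi_0(x^A)$. By the claim and the monotonicity of $r$,
\[
\delta r(z(x',\beta_1^A))-\phi_0(x')>\delta r(z^A)-\phi_0(x^A)=U_G^A .
\]
By continuity of $z(x',\cdot)$, the strict inequality persists for all floors slightly below $\beta_1^A$. These floors backfire by Lemma~\ref{lem:gain}.

\emph{Part (b).} Let $(\alpha'',\beta'')=z(x',\theta_D)$. We show that $\alpha''\ge\alpha_1^A$. If $\beta''\ge\beta_1^A$, this point is also $z(x',\beta_1^A)$, and the claim applies. Otherwise $\beta_1^A-h\le\beta''<\beta_1^A$. On $\alpha\ge\alpha_0^A$, the values $\alpha_1^A$ and $\alpha''$ uniquely maximize, respectively,
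\begin{align*}
f_A(\alpha)&=(1-\delta)r(\alpha,\beta_1^A)-\phi_1(\alpha-\alpha_0^A,\ \beta_1^A-\beta_0^A),\\
f(\alpha)&=(1-\delta)r(\alpha,\beta'')-\phi_1(\alpha-\alpha_0^A,\ \beta''+h-\beta_0^A).
\end{align*}
Submodularity of $r$ and $\phi_1$ makes $f-f_A$ nondecreasing. So each $\alpha<\alpha_1^A$ has $f(\alpha)<f(\alpha_1^A)$, and again $\alpha''\ge\alpha_1^A$. Thus $x'$ gives $G$ at least $\delta r(\alpha_1^A,\theta_D)-\phi_0(x')$, which exceeds $U_G^A$ by hypothesis. Lemma~\ref{lem:gain} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Use Appendix~\ref{app:helper} with $x^\circ=x^A$. This point is an interior maximizer of $\delta r(z(x,0))-\phi_0(x)$. Lemma~\ref{lem:local}(a) therefore gives
\begin{equation}\label{eq:foc}
\nabla\phi_0(x^A)=p^\circ=\frac{\delta}{1-\delta}Hv,\qquad\text{and so}\qquad \nu=\nu^\circ=\frac{\delta}{1-\delta}e^Tv .
\end{equation}

(a) Take $\hat u$ with $j^T\hat u<0$, and let $x'=x^A+t\hat u$. By Lemma~\ref{lem:local}(b) and \eqref{eq:foc},
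\[
\delta r(z(x',\beta_1^A))-\phi_0(x')=U_G^A+t\nu|j^T\hat u|/m+o(t).
\]
This exceeds $U_G^A$ for small $t>0$. Since $y^A\neq0$ we have $U_D^A>0$, so $D$'s utility is also positive for small $t$. With $t$ fixed, both strict inequalities persist for all $\theta_D$ slightly below $\beta_1^A$. By Lemma~\ref{lem:gain}, these floors backfire together with any $\theta_G\le x'_\beta$.

Given $\theta_G<\beta_0^A$, take $\hat u=-j$ and $t$ small enough that $x'_\beta\ge\theta_G$. This gives the band. The additional hypothesis says that $j$ has a nonzero entry outside the safety coordinate. We can then choose $\hat u$ with $\hat u_\beta=1$ and $j^T\hat u<0$, and take $\theta_G=\beta_0^A+t$.

(b) Apply Lemma~\ref{lem:immune}, using \eqref{eq:foc}. The new unregulated product is $z^A-c$, where $\tilde r$ has the same derivatives as $r$ has at $z^A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
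(a) \emph{Sufficiency.} In a regular game, $Hv\gg0$ by \eqref{eq:foc}, and $w^Tv>0$. If $e=H\mu+\tau w$ with $\mu\ge0$ and $\tau\ge0$, then $(\mu,\tau)\ne0$ and
\begin{equation}\label{eq:suff}
e^Tv=\mu^THv+\tau w^Tv>0 .
\end{equation}
So $\nu>0$, and Theorem~\ref{thm:test}(a) applies.

\emph{Necessity.} Suppose \eqref{eq:cone} fails at $y\in Y$, and write $H=\nabla^2\phi_1(y)$ and $w=\nabla\phi_1(y)$. Farkas' lemma says that if $e$ is not a nonnegative combination of finitely many given vectors, then some vector has a nonnegative inner product with each of them and a negative one with $e$. So there is $\hat v$ with $H\hat v\ge0$, $w^T\hat v\ge0$ and $e^T\hat v<0$. After adding a small positive multiple of $H^{-1}w$, we have
\[
H\hat v\gg0,\qquad w^T\hat v>0,\qquad e^T\hat v<0 .
\]
After multiplying $\hat v$ by a small positive number, we also have
\[
q:=w-H\hat v\gg0,\qquad \sigma:=q^T\hat v=w^T\hat v-\hat v^TH\hat v>0 .
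\]
Put $x^\circ=\one$ and $z^\circ=\one+y$, and define revenue by
\[
(1-\delta)\,r(z)=(H\hat v)^Tz+\sigma\exp(q^Tz^\circ/\sigma)\big[1-\exp(-q^Tz/\sigma)\big].
\]
This function is smooth, concave, increasing and zero at the origin. At $z^\circ$, the gradient of $(1-\delta)r$ is $H\hat v+q=w$, so $z^\circ$ is the free response to $x^\circ$. The Hessian there is $-qq^T/\sigma$. Hence $M=H+qq^T/\sigma$ and $M\hat v=H\hat v+q=w$. Thus $\hat v$ is the vector $v$ of Appendix~\ref{app:helper}, which gives $p^\circ\gg0$ and $\nu^\circ<0$. Lemma~\ref{lem:immune} supplies a regular immune game. An immune game has no backfiring band.

\emph{The case $d=2$.} If $H_{\alpha\beta}\le0$, take $\tau=0$ and $\mu=H^{-1}e=(-H_{\alpha\beta},H_{\alpha\alpha})^T/\det H\ge0$. If $H_{\alpha\beta}>0$, then $w$ and both columns of $H$ have a positive first entry, so no nonnegative combination of them equals $e$.

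(b) With linear revenue $M=H$, so by \eqref{eq:foc} the sign of $\nu$ is that of $e^TH^{-1}w$. This gives sufficiency. If $e^TH^{-1}w\le0$ at some $y\in Y$, take $r(z)=w^Tz/(1-\delta)$ and $x^\circ=\one$. Then $y^\circ=y$, $p^\circ=\delta w/(1-\delta)\gg0$ and $\nu^\circ\le0$. Lemma~\ref{lem:immune} applies, and $\tilde r=r$ is linear.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
By \eqref{eq:foc} and Theorem~\ref{thm:test}(a), it suffices to show that $e^Tv>0$.

(i) Split $\mu=H^{-1}e$ into positive and negative parts, $\mu=\mu^+-\mu^-$. They have disjoint supports, so $(\mu^-)^TH\mu^+\le0$. Hence $0\le(\mu^-)^Te\le-(\mu^-)^TH\mu^-$, which forces $\mu^-=0$. Now use \eqref{eq:suff} with $\tau=0$.

(ii) The degree $n$ of $\phi_1$ exceeds $1$ by superlinearity. Euler's identity gives $Hy^A=(n-1)w$. Since $M=H$, we get $v=y^A/(n-1)\gg0$.

(iii) For a symmetric $2\times2$ matrix $S$, put $F(S)=S_{\alpha\alpha}w_\beta-S_{\alpha\beta}w_\alpha$. The map $F$ is linear, and $F(S)=u_\beta\det S$ whenever $Su=w$. Let $R=M-H$, which is positive semidefinite. Then $(e^Tv)\det M=F(H)+F(R)$, and $F(H)>0$ because $Hy^A=(n-1)w$.

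If $r$ has degree $n'$, Euler's identity gives $Rz^A=(1-n')w$, so $n'\le1$. If $n'<1$, then $F(R)=\beta_1^A\det R/(1-n')\ge0$. If $n'=1$, then $Rz^A=0$ forces $R_{\alpha\beta}\le0$, and again $F(R)\ge0$.
\end{proof}

\section{Proving the Mutualism Results}\label{app:mutual}

\begin{proof}[Proof of Theorem~\ref{thm:mutual}(a)]
Put $g_0(x)=\delta\rr^Tx-\phi_0(x)$ and $g_1(y)=(1-\delta)\rr^Ty-\phi_1(y)$. Then $U_G=g_0(x)+\delta\rr^Ty$ and $U_D=g_1(y)+(1-\delta)\rr^Tx$. The points $x^A$ and $y^A$ maximize $g_0$ and $g_1$, and $g_1(y^A)>0$.

Let $x(t)$ maximize $g_0$ subject to $x_\beta=\beta_0^A+t$, and let $y(t)$ maximize $g_1$ subject to $y_\beta=y^A_\beta+t$. Write $H_0$ and $H_1$ for the two cost Hessians at $x^A$ and $y^A$. By the implicit function theorem both curves are $C^2$ near $0$, with derivatives $H_i^{-1}e/(e^TH_i^{-1}e)$ at $0$. Hence
\[
\rr^Tx(t)=\rr^Tx^A+\kappa_0t+O(t^2),\qquad \rr^Ty(t)=\rr^Ty^A+\kappa_1t+O(t^2),
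\]
where $\kappa_i=e^TH_i^{-1}\rr/(e^TH_i^{-1}e)>0$. Along these curves, $g_0$ and $g_1$ change by $O(t^2)$.

Under the regime, $G$ must choose safety $\beta_0^A+t$ with $t\ge\epsilon$. If $t\ge2\epsilon$, the free response complies and she receives at most $U_G^A$. If $\epsilon\le t<2\epsilon$, then $D$ adds $y(2\epsilon-t)$ whatever $\alpha_0$ is. He participates because $g_1$ remains positive. So her best choice with this safety is $x(t)$, and
\[
U_G-U_G^A=\delta\kappa_1(2\epsilon-t)+O(\epsilon^2),\qquad U_D-U_D^A=(1-\delta)\kappa_0t+O(\epsilon^2).
\]
For small $\epsilon$, the first expression is positive at $t=\epsilon$. So every equilibrium has $U_G>U_G^A$ and $t\in[\epsilon,2\epsilon)$. The second expression is positive throughout that range. Safety rises by $2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mutual}(b)]
\emph{Regularity.} Without regulation, a small increment in the direction $\one$ gives $D$ positive utility, so $z^A\gg0$. Marginal revenue is then positive in each attribute, while marginal cost is zero at zero investment. Hence $y^A\gg0$, and $y^A\in Y$.

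Use Appendix~\ref{app:helper} at $x^\circ=x^A$. The matrix $H$ is diagonal and $M$ has a negative off-diagonal entry. So $M^{-1}$ has positive entries and $p^\circ\gg0$. By Lemma~\ref{lem:local}(a), $G$ would gain by raising any zero coordinate of $x^A$. Thus $x^A\gg0$ and the game is regular. Theorem~\ref{thm:main}(a) gives the backfiring band.

\emph{The unregulated outcome.} Write $x=(a,\eta s)$ and $y=(\eta u,t)$ with scalars $a,s,u,t\ge0$. Each player receives revenue $P=2\sqrt{(a+\eta u)(\eta s+t)}$, and the costs are $(a^2+s^2)/2$ and $(u^2+t^2)/2$. These expressions define a game for every $\eta\in[0,1]$. If both utilities are nonnegative, the Euclidean norm $L=|(a,s,u,t)|$ satisfies $L^2/2\le2P\le2(a+s+u+t)\le4L$. So $L\le8$.

As in Proposition~\ref{prop:br}, the free response $(u,t)$ is unique and continuous in $(\eta,a,s)$. The resulting utility of $G$ is therefore jointly continuous. It follows that every limit point of unregulated equilibrium outcomes as $\eta\to0$ is an equilibrium outcome for $\eta=0$.

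At $\eta=0$, the specialist chooses $u=0$ and $t=a^{1/3}$. The generalist maximizes $2a^{2/3}-(a^2+s^2)/2$, which uniquely gives $s=0$ and $a^{2/3}=2/\sqrt3$. The specialist receives $\frac32a^{2/3}=\sqrt3$. Since the outcomes are bounded, $U_D^A\to\sqrt3$ as $\eta\to0$, uniformly over unregulated equilibria.

\emph{Regulated outcomes.} Take any regime and any equilibrium with $U_G>U_G^A$. If $U_D=0$, there is nothing to prove, so suppose $U_D>0$. By Lemma~\ref{lem:gain}, the free response has safety strictly below $\theta_D$. This inequality and $U_D>0$ persist under small changes of $a$, and such changes do not affect compliance with $\theta_G$. So locally $\beta_1=\theta_D$ is fixed, and $\alpha_1$ is determined by $D$'s first-order condition
\[
\alpha_1-a=\eta^2\sqrt{\theta_D/\alpha_1}.
\]
This equation gives $0<d\alpha_1/da\le1$. Optimality for $G$ requires $a=0$ or $a=\sqrt{\theta_D/\alpha_1}\cdot d\alpha_1/da$. In both cases $a\le\sqrt{\theta_D/\alpha_1}$, and hence $\alpha_1\le(1+\eta^2)^{2/3}\theta_D^{1/3}$. Since $\theta_D=t+\eta s$ and $s,t\le8$,
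\[
U_D\le\max_{0\le t\le8}\Big[2(1+\eta^2)^{1/3}(t+8\eta)^{2/3}-\frac{t^2}2\Big].
\]
This bound does not depend on the regime. As $\eta\to0$, it tends to $\max_{0\le t\le 8}\,(2t^{2/3}-t^2/2)=\frac89\sqrt3$, which is less than $\sqrt3$. Therefore $U_D<U_D^A$ for all small $\eta$.
\end{proof}

\end{document}
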